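# Model-Free Optimal Control with Unmeasured Multiplicative Noises: A Square-Root Law for the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many transitions are needed to learn the linear quadratic regulator of a system with $n$ states, $m\le n$ inputs, additive Gaussian noise and $r$ Gaussian multiplicative noises. The system matrices are unknown and no noise is measured. The learner is given one stabilizing gain and may observe the successor of any state–input pair of bounded energy. For well-conditioned systems with $r\le\varepsilon n/\mathrm{polylog}(n)$, an algorithm is given that finds a mean-square stabilizing gain, with cost within a factor $1+\varepsilon$ of the optimum, from $\tilde O(n/\varepsilon+n\sqrt{r/\varepsilon})$ transitions. For $m$ proportional to $n$ and small $\varepsilon$, this is optimal up to logarithms, even among adaptive learners that are told the multiplicative noises. On the hard examples, predicting the noise covariance takes order $nr$ transitions. Optimal control can therefore be learned from polynomially less data than the model.

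## I. Introduction

Reinforcement learning (RL) seeks a good controller without first identifying the plant. Whether this saves data depends on the plant. In a finite Markov decision process, a good policy can be found long before the transition law is known [2]. For the linear quadratic regulator (LQR) with additive noise, the evidence points the other way. Certainty equivalence attains the optimal regret rate [3], [4], and standard model-free methods can be worse by a power of the dimension [5].

Multiplicative noise makes the model much larger than the gain. Lai, Xiong and Shu [1] treated one unmeasured multiplicative noise together with an additive noise of known covariance. They proposed a model-free policy iteration, analyzed it with exact expectations, and implemented it by batch least squares. As in [6], their regression needs at least $(n+m)(n+m+1)/2$ transitions. A semidefinite programming method for this model appears in [7]. Polynomial sample bounds for policy gradient were proved in [8], and Q-learning with observed random matrices was studied in [9]. The second-moment dynamics were identified in [10], [11], and [11] obtains an excess cost inversely proportional to the number of samples. Without prior structure, these identification methods also regress on order $n^2$ quadratic monomials. These works leave open how the necessary amount of data depends on $n$ and $r$.

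This paper answers that question for well-conditioned systems (Assumption 1), when one-step rollouts can be started from chosen states (Definition 2). For $m$ proportional to $n$, small $\varepsilon$ and $r\le\varepsilon n/\mathrm{polylog}(n)$, the answer is

$$\tilde\Theta\big(n/\varepsilon+n\sqrt{r/\varepsilon}\big),$$

whether or not the multiplicative noises are measured. At fixed accuracy in this range, the comparison is as follows.

| Task | Transitions |
|---|---|
| Least-squares fit of a Q-function [1], [6] | $\Omega(n^2)$ |
| Prediction of the noise covariance (Theorem 3) | $\Omega(nr)$ |
| Near-optimal admissible control (Theorems 1 and 2) | $\tilde\Theta(n\sqrt r)$ |

For the model of [1], where $r=1$, nearly linearly many transitions suffice.

Firstly, value iteration is shown to tolerate errors that are small only in the normalized Frobenius norm. Secondly, the Q-function kernel is estimated from pairs of transitions. A common pilot vector is added to the queries, and the response to it stands in for a measurement of the noise. Thirdly, the resulting gain, which may be unstable, is made admissible at a second-order cost. Finally, the lower bounds are proved by a martingale argument that allows arbitrary adaptivity.

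Several ideas are borrowed. Pairwise statistics were used in [12], [13] to estimate scalar quantities, such as an optimal value, from too little data to learn a predictor or policy. Here they produce the policy itself. Pilots are standard in communication over fading channels [14]. The convexity of state feedback in second moments is classical [15], and the lower bounds follow the pattern of the van Trees inequality [16].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. Symmetric matrices are compared in the semidefinite order. For symmetric $X$, the matrix $[X]_t$ is obtained by clipping the eigenvalues to $[0,t]$. It is the Frobenius projection onto $\{0\le Y\le tI\}$. For a gain $L$, put $\bar L=[I\;\;L^\top]^\top$. The letter $c$ denotes absolute constants that may change from line to line. With $\kappa$ and $\delta$ as in Section II, put $\ell=\kappa\log(n/\delta)$, and write $a\lesssim b$ for $a\le\ell^cb$. The symbols $\tilde O$ and $\tilde\Theta$ hide such factors.

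## II. Problem Description

Consider the system

$$x_{k+1}=Ax_k+Bu_k+\sum_{i=1}^r(C_ix_k+D_iu_k)d_{k,i}+w_k,\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $n\ge2$, $m\le n$ and $r\ge1$. The variables $d_{k,i}\sim N(0,1)$, $w_k\sim N(0,W)$ and $x_0\sim N(0,X_0)$ are independent.

Put $p=n+m$, $q=r+1$, $M_0=[A\;\,B]$ and $M_i=[C_i\;\,D_i]$. With $d=(1,d_1,\dots,d_r)^\top$ and $M(d)=\sum_{i=0}^rd_iM_i$, the successor of $z=(x,u)$ is $M(d)z+w$. Note that $\mathrm E\,dd^\top=I_q$. Define the mutually adjoint maps

$$\mathcal H(P)=\sum_{i=0}^rM_i^\top PM_i,\qquad \mathcal F(Z)=\sum_{i=0}^rM_iZM_i^\top,$$

and their closed-loop versions $\mathcal H_L(P)=\bar L^\top\mathcal H(P)\bar L$ and $\mathcal F_L(X)=\mathcal F(\bar LX\bar L^\top)$.

**Definition 1.** A gain $L$ is *admissible* if $\mathcal F_L^k(I)\to0$, that is, if $u=Lx$ is mean-square stabilizing. Its Gramians are then $X_L=\sum_{k\ge0}\mathcal F_L^k(I)$ and $Y_L=\sum_{k\ge0}\mathcal H_L^k(I)$. It is *$\kappa$-stable* if in addition $\|L\|,\|X_L\|,\|Y_L\|\le\kappa$.

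Fix a discount factor $\gamma\in[1/2,1]$. For admissible $L$, let $P_L$ solve the stochastic Lyapunov equation $P_L=Q+L^\top RL+\gamma\mathcal H_L(P_L)$. The cost is

$$J(L)=\mathrm{tr}(P_LW_\gamma),\qquad W_\gamma=(1-\gamma)X_0+\gamma W.$$

For $\gamma<1$ this equals $(1-\gamma)\mathrm E\sum_k\gamma^k(x_k^\top Qx_k+u_k^\top Ru_k)$. For $\gamma=1$ it is the average cost.

For a $p\times p$ matrix $H\ge0$, partitioned according to $(x,u)$, define

$$\mathsf L(H)=-\gamma(R+\gamma H_{uu})^{-1}H_{ux},\qquad \mathsf P(H)=Q+\gamma H_{xx}+\gamma H_{xu}\mathsf L(H)\ \ge Q.$$

The Q-function associated with $P$ has kernel $\mathrm{diag}(Q,R)+\gamma\mathcal H(P)$. The stochastic algebraic Riccati equation (SARE) is $P=\mathcal R(P)$, where $\mathcal R(P)=\mathsf P(\mathcal H(P))$.

**Assumption 1.** For a known $\kappa\ge2$:

1. The matrices $Q,R,W,X_0$ lie between $I$ and $\kappa I$.
2. $\mathcal H(I)\le\kappa I$ and $\mathcal F(I)\le\kappa I$.
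3. The SARE has a solution $0\le P^*\le\kappa I$, and $L^*=\mathsf L(\mathcal H(P^*))$ is $\kappa$-stable.
4. A $\kappa$-stable gain $L^{(0)}$ is given.

No rank, sparsity or genericity condition is placed on the $M_i$. Applying the Cauchy–Schwarz inequality to $\langle Y,\mathcal H(X)\rangle=\sum_i\langle M_iY,XM_i\rangle$ gives

$$\|\mathcal H(X)\|_F\le\kappa\|X\|_F.\tag{2}$$

**Lemma 1.** *Under Assumption 1, $n\le J(L^*)\le\kappa^2n$, and every admissible $L$ satisfies*

$$\|L-L^*\|_F^2\le J(L)-J(L^*)\le2\kappa^3\|X_L\|\,\|L-L^*\|_F^2.$$

*Proof.* Put $\Delta=L-L^*$ and $R^*=R+\gamma\mathcal H(P^*)_{uu}$, so that $I\le R^*\le2\kappa^2I$. Completing the square gives $Q+L^\top RL+\gamma\mathcal H_L(P^*)=P^*+\Delta^\top R^*\Delta$. Hence $P_L-P^*=\sum_k\gamma^k\mathcal H_L^k(\Delta^\top R^*\Delta)$. Pair this with $W_\gamma$ and use $I\le\sum_k\gamma^k\mathcal F_L^k(W_\gamma)\le\kappa X_L$. The bounds on $J(L^*)$ follow from $I\le P^*\le\kappa I$. ∎

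**Definition 2.** A *learner with $T$ transitions* knows $Q,R,\gamma,\kappa,r,L^{(0)}$. At most $T$ times, it chooses a query $z$ with $\|z\|^2\le p$ and observes $M(d)z+w$ with fresh noises. Its choices may be random and adaptive. It then outputs a gain $\hat L$. For $\varepsilon,\delta\in(0,1/2)$, the learner is *$(\varepsilon,\delta)$-correct* if, on every system satisfying Assumption 1, with probability at least $1-\delta$ the gain $\hat L$ is admissible and $J(\hat L)\le(1+\varepsilon)J(L^*)$.

The following standard facts will be used.

- **(F1)** [17, Ch. 5] If $f$ is a vector of polynomials of degree at most $k$ in Gaussian variables, then $(\mathrm E\|f\|^t)^{1/t}\le t^{k/2}(\mathrm E\|f\|^2)^{1/2}$ for $t\ge2$. By Hölder's inequality, $\mathrm E\prod_j\|f_j\|^2\le c\prod_j\mathrm E\|f_j\|^2$ for at most four such vectors of degree at most four.
- **(F2)** [18] Under Assumption 1, $\Pr(\|\sum_{i\ge1}d_iM_i\|\ge t)\le(n+p)e^{-t^2/(2\kappa)}$. Hence $\mathrm E\|M(d)\|^4\lesssim1$.
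- **(F3)** [18] Let $v_1,\dots,v_N\in\mathbb R^n$ be i.i.d. with $\mathrm Ev_1v_1^\top\le I$ and $\|v_1\|^2\le\beta$, where $\beta\ge1$. For $\alpha\le1$, their sample second moment is within $\alpha$ of its mean in spectral norm, except with probability $2ne^{-N\alpha^2/(3\beta)}$.
- **(F4)** [19] An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$.

In Sections III–V, Assumption 1 is in force and $\eta$ is an accuracy parameter with

$$\sqrt{r/n}\le\eta\le1/(16\kappa^2).\tag{3}$$

"With high probability" means with probability at least $1-\delta/n^2$.

## III. Value Iteration with Inexact Kernels

The kernel estimates of Section IV have Frobenius error of order $\eta\sqrt n$. Their spectral error need not be small, so a local perturbation argument for the SARE does not apply. This section uses a global contraction instead.

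> **Algorithm 1: Inexact value iteration**
>
> 1. Set $P^{(0)}=I$ and $j_0=\lceil2\kappa\log(1/\eta)\rceil$.
> 2. For $j=0,\dots,j_0$, obtain a symmetric estimate $\hat H^{(j)}$ of $\mathcal H(P^{(j)})$. Set $H^{(j)}=[\hat H^{(j)}]_{\kappa^3}$ and $P^{(j+1)}=[\mathsf P(H^{(j)})]_{\kappa^2}$.
> 3. Output $\tilde L=\mathsf L(H^{(j_0)})$.

**Lemma 2.** *If $\|\hat H^{(j)}-\mathcal H(P^{(j)})\|_F\lesssim\eta\sqrt n$ for all $j$, then $\|\tilde L\|\le\kappa^3$ and $\|\tilde L-L^*\|_F\lesssim\eta\sqrt n$.*

*Proof.* Write $X^*=X_{L^*}$. For $P\ge I$ define

$$\mathcal D(P)=(P-P^*)P^{-1}(P-P^*),\qquad e(P)^2=\mathrm{tr}(X^*\mathcal D(P)).$$

*Contraction.* Let $L=\mathsf L(\mathcal H(P))$. The kernel associated with $P$ maps $\bar L$ to $[\mathcal R(P)\;\;0]^\top$, and the same holds for $P^*$ and $\bar L^*$. Therefore

$$\mathcal R(P)-P^*=\gamma\bar L^\top\mathcal H(P-P^*)\bar L^*=Z_1^\top Z_2,$$

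where $Z_1$ stacks the matrices $\sqrt\gamma P^{1/2}M_i\bar L$, and $Z_2$ stacks the matrices $\sqrt\gamma P^{-1/2}(P-P^*)M_i\bar L^*$. Since $Z_1^\top Z_1=\gamma\mathcal H_L(P)\le\mathcal R(P)$, we have $Z_1\mathcal R(P)^{-1}Z_1^\top\le I$. Thus

$$\mathcal D(\mathcal R(P))\le Z_2^\top Z_2=\gamma\mathcal H_{L^*}(\mathcal D(P)).$$

As $\mathcal F_{L^*}(X^*)=X^*-I\le(1-1/\kappa)X^*$, it follows that $e(\mathcal R(P))^2\le(1-1/\kappa)e(P)^2$.

*Clipping.* Let $P'=[P]_{\kappa^2}$. Then $0\le P'^{-1}-P^{-1}\le\kappa^{-4}(P-P')$. From $\mathcal D(P)=P-2P^*+P^*P^{-1}P^*$, $X^*\ge I$ and $P^*X^*P^*\le\kappa^3I$, we get

$$e(P')^2-e(P)^2\le(-1+1/\kappa)\,\mathrm{tr}(P-P')\le0.$$

*Errors.* We have $e(P)=\|(P^{1/2}-P^{-1/2}P^*)X^{*1/2}\|_F$. A scalar Lipschitz function is Frobenius-Lipschitz on symmetric matrices, so $e$ is $\kappa^c$-Lipschitz on $\{P\ge I\}$. The maps $\mathsf L$ and $\mathsf P$ are $\kappa^c$-Lipschitz in the Frobenius norm on $\{0\le H\le\kappa^3I\}$, and $\|\mathsf L\|\le\kappa^3$ there. This set contains $\mathcal H(P^{(j)})$, so clipping $\hat H^{(j)}$ does not increase its error. Hence

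$$e(P^{(j+1)})\le(1-1/\kappa)^{1/2}e(P^{(j)})+\ell^c\eta\sqrt n.$$

Since $e(I)\lesssim\sqrt n$, we obtain $\|P^{(j_0)}-P^*\|_F\le\kappa\,e(P^{(j_0)})\lesssim\eta\sqrt n$. Now apply (2) and the Lipschitz property of $\mathsf L$. ∎

## IV. Model-Free Estimation of the Q-Function Kernel

The algorithms below use Gaussian queries. To respect the energy bound, they submit $z/s$ and multiply the answer by $s$, where $s=\ell^c$ is fixed in the proof of Theorem 1. Until then, queries are unrestricted and the response is

$$y=M(d)z+w',\qquad w'\sim N(0,s^2W).$$

Put $S=\mathcal F(I)+s^2W$ and $\tau=\kappa(1+s^2)$. Then $I\le S\le\tau I$ and $\tau\lesssim1$.

**Lemma 3.** *Let $z$ have any Gaussian law, and put $\Sigma=\mathrm Eyy^\top$. Let $\alpha\in(0,1/2]$ satisfy $\log(1/\alpha)\lesssim1$. With high probability, the sample second moment $\hat\Sigma$ of $\lceil\ell^cn/\alpha^2\rceil$ responses satisfies $(1-\alpha)\Sigma\le\hat\Sigma\le(1+\alpha)\Sigma$.*

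*Proof.* The vector $v=\Sigma^{-1/2}y$ has degree at most two in Gaussian variables, and $\mathrm Evv^\top=I$. By (F1), $\Pr(\|v\|>3t\sqrt n)\le e^{-t}$ for $t\ge2$. Replace $v$ by zero on this event. By (F1) and the Cauchy–Schwarz inequality, $\mathrm Evv^\top$ changes by at most $16e^{-t/2}$. For a suitable $t\lesssim1$ this is at most $\alpha/2$, and the probability that any sample is changed is at most $\delta/(2n^2)$. Apply (F3) with $\beta=9t^2n$ and accuracy $\alpha/2$. ∎

Thus $\mathcal F$ is cheap to evaluate. The difficulty lies in its adjoint $\mathcal H$. For independent transitions with $z,z'\sim N(0,I)$, one has

$$\mathrm E\big[(d^\top d')(y^\top Py')\,zz'^\top\big]=\mathcal H(P).$$

If $d$ were measured, $N$ transitions would give order $N^2$ usable pairs. The next algorithm replaces $d^\top d'$ by an observable quantity.

> **Algorithm 2: Pilot estimate of $\mathcal H(P)$, for $0\le P\le\kappa^2I$**
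>
> 1. Draw a pilot $g\sim N(0,I_p)$. Every query below is $z=g+\xi$, with a fresh $\xi\sim N(0,I_p)$.
> 2. Compute $\hat\Sigma$ as in Lemma 3 with $\alpha=\eta$. Let the columns of $U$ be its orthonormal eigenvectors with eigenvalues above $2\tau$. Put
> $$\Pi=I-UU^\top,\qquad K_1=(U^\top\hat\Sigma U)^{-1/2}U^\top,\qquad K_2=P^{1/2}\Pi.$$
> 3. For a response $y$, put $\phi=(K_1y)\otimes(K_2y)$. Let $\hat\Phi_1$ and $\hat\Phi_2$ be the averages of $\phi\xi^\top$ over two fresh batches of size $N=\lceil n/\eta^2+n\sqrt q/\eta\rceil$.
> 4. The candidate is the symmetric part of $\hat\Phi_1^\top\hat\Phi_2$, or zero if $U$ is empty.
> 5. Repeat Steps 1–4 independently $\lceil c\log(n/\delta)\rceil$ times. Output a candidate that is the center of the smallest Frobenius ball containing more than half of the candidates.

Consider one repetition, and put $G=[M_0g\;\cdots\;M_rg]$. Given $g$,

$$y=Gd+M(d)\xi+w',\qquad\Sigma=GG^\top+S.$$

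Let $\mathcal E$ be the event of Lemma 3. On $\mathcal E$ we have $\hat\Sigma\le2GG^\top+2\tau I$, so $U$ has at most $q$ columns. Also $\Sigma\le2\hat\Sigma$, which gives

$$K_1\Sigma K_1^\top\le2I,\qquad\Pi\Sigma\Pi\le4\tau I,\qquad\|K_j\|,\ \|K_jG\|\lesssim1\quad(j=1,2).\tag{4}$$

Let $\Phi$ be the mean of $\phi\xi^\top$, conditional on $g$ and Step 2.

**Lemma 4.** *There is a function $\zeta(g)\ge0$ with $\mathrm E\zeta\le2\kappa q$ such that, on $\mathcal E$,*

$$\|\Phi\|\lesssim1,\qquad\|\Phi^\top\Phi-\mathcal H(P)\|_F^2\lesssim q+\zeta+\eta^2n.$$

*Proof.* Only the terms of $y\otimes y$ that are linear in $\xi$ contribute to $\Phi$. Hence, for $v\in\mathbb R^p$,

$$\Phi v=\sum_i(K_1M_ig)\otimes(K_2M_iv)+\sum_i(K_1M_iv)\otimes(K_2M_ig).$$

Let $\mathsf M$ stack the $M_i$, so that $\|\mathsf M\|^2\le\kappa$. Then $\Phi=\Phi'+\Phi''$, where $\Phi'=(K_1G\otimes K_2)\mathsf M$ and $\Phi''$ is a row permutation of $(K_2G\otimes K_1)\mathsf M$. By (4), both have norm $\lesssim1$, and

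$$\|\Phi''\|_F^2\le\|K_2G\|^2\,\mathrm{tr}(K_1\mathcal F(I)K_1^\top)\lesssim q.$$

Define $\Omega=G^\top U(U^\top\Sigma U)^{-1}U^\top G$. Then $0\le\Omega\le I$, and $\|G^\top K_1^\top K_1G-\Omega\|\le2\eta$ on $\mathcal E$. Consequently,

$$\|\Phi^\top\Phi-\mathsf M^\top(\Omega\otimes\Pi P\Pi)\mathsf M\|_F^2\lesssim q+\eta^2n.$$

The matrix $P-\Pi P\Pi$ has rank at most $2q$ and norm at most $\kappa^2$. By (2),

$$\|\mathcal H(P)-\mathsf M^\top(I\otimes\Pi P\Pi)\mathsf M\|_F^2\lesssim q.$$

It remains to bound $\mathsf M^\top((I-\Omega)\otimes\Pi P\Pi)\mathsf M$, which accounts for the noise directions that the pilot misses. This matrix is positive semidefinite and has norm $\lesssim1$. Its trace is at most $\kappa^2t$, where

$$t=\mathrm{tr}((I-\Omega)\Gamma),\qquad\Gamma_{ij}=\langle M_i,M_j\rangle.$$

So it suffices to prove $t\lesssim q+\zeta$.

Conditionally, $\mathrm E\,dy^\top=G^\top$. The best linear predictor of $Gd$ from $U^\top y$ therefore has mean squared error $\mathrm{tr}((I-\Omega)G^\top G)$. Comparing it with the predictor $UU^\top y$ gives

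$$\mathrm{tr}((I-\Omega)G^\top G)\le\|\Pi G\|_F^2+\mathrm{tr}(U^\top SU)\le5\tau q.\tag{5}$$

Next, $\Gamma$ is the mean of $G^\top G$ over $g$. Put $\zeta=\|(\Gamma^\dagger)^{1/2}(\Gamma-G^\top G)\|_F^2$, where $\Gamma^\dagger$ is the pseudoinverse. An orthogonal recombination of the $M_i$ preserves $\zeta$ and $\mathcal F(I)$. To bound $\mathrm E\zeta$, we may thus take $\Gamma$ diagonal. Then

$$\sum_j\mathrm{Var}(g^\top M_i^\top M_jg)\le2\sum_j\|M_i^\top M_j\|_F^2=2\,\mathrm{tr}(M_i^\top\mathcal F(I)M_i)\le2\kappa\Gamma_{ii},$$

so $\mathrm E\zeta\le2\kappa q$.

The kernel of $\Gamma$ lies in that of $G$, and $\|(I-\Omega)\Gamma^{1/2}\|_F^2\le t$. By (5) and the Cauchy–Schwarz inequality,

$$t\le5\tau q+\mathrm{tr}\big((I-\Omega)(\Gamma-G^\top G)\big)\le5\tau q+\sqrt{t\zeta}.$$

Hence $t\le10\tau q+\zeta$. ∎

**Lemma 5.** *Algorithm 2 uses $\lesssim n/\eta^2+n\sqrt r/\eta$ transitions. With high probability, its output satisfies $\|\hat H-\mathcal H(P)\|_F\lesssim\eta\sqrt n$.*

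*Proof.* The count is immediate. Condition on $g$ and Step 2, and assume $\mathcal E$. We first show that

$$\mathrm E\|\Phi^\top\phi\|^2\lesssim n.\tag{6}$$

Given $d$, we have $y=Gd+\nu$, where $\nu\sim N(0,S_d)$ and $S_d=M(d)M(d)^\top+s^2W$. By (F2), $\mathrm E\|S_d\|^2\lesssim1$. Identify $\phi$ with the matrix $K_1yy^\top K_2^\top$ and write

$$\phi=\bar\phi+\tilde\phi,\qquad\bar\phi=K_1(GG^\top+S_d)K_2^\top.$$

The matrix $\bar\phi$ has at most $q$ rows, so (4) gives $\mathrm E\|\bar\phi\|_F^2\lesssim q$. For a fixed matrix $Y$, put $Y'=K_1^\top YK_2$. Then

$$\begin{aligned}\langle Y,\tilde\phi\rangle={}&\big(d^\top G^\top Y'Gd-\mathrm{tr}(G^\top Y'G)\big)+d^\top G^\top Y'\nu\\&+\nu^\top Y'Gd+\big(\nu^\top Y'\nu-\mathrm{tr}(Y'S_d)\big).\end{aligned}$$

The second moments of the four terms are at most

$$2\|G^\top Y'G\|_F^2,\quad\mathrm E\big[\|S_d\|\,\|Y'^\top Gd\|^2\big],\quad\mathrm E\big[\|S_d\|\,\|Y'Gd\|^2\big],\quad2\|Y'\|_F^2\,\mathrm E\|S_d\|^2.$$

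Each is $\lesssim\|Y\|_F^2$, by (4), (F1) and the Cauchy–Schwarz inequality. Taking for $Y$ the columns of $\Phi$ gives $\mathrm E\|\Phi^\top\tilde\phi\|^2\lesssim\|\Phi\|_F^2\lesssim n$. Together with $\|\Phi\|\lesssim1$ and the bound on $\bar\phi$, this proves (6).

Write $\hat\Phi_j=\Phi+\Xi_j$. By independence, (F1) and (6),

$$\mathrm E\|\Phi^\top\Xi_j\|_F^2\le N^{-1}\mathrm E\big[\|\Phi^\top\phi\|^2\|\xi\|^2\big]\lesssim n^2/N.$$

The $N^2$ summands of $\Xi_1^\top\Xi_2$ are mutually orthogonal in $L^2$, and centering does not increase their second moments. Let $(\xi',y')$ be an independent copy of $(\xi,y)$. By (F1) and (4),

$$\begin{aligned}\mathrm E\|\Xi_1^\top\Xi_2\|_F^2&\le N^{-2}\,\mathrm E\big[\langle K_1y,K_1y'\rangle^2\langle K_2y,K_2y'\rangle^2\|\xi\|^2\|\xi'\|^2\big]\\&\le cN^{-2}\|K_1\Sigma K_1^\top\|_F^2\,\|K_2\Sigma K_2^\top\|_F^2\,p^2\ \lesssim\ qn^3/N^2.\end{aligned}$$

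By the choice of $N$, both bounds are $\lesssim\eta^2n$. By (3), $q\le2\eta^2n$. Lemma 4 and Markov's inequality now show that, with probability at least $0.9$, a candidate lies within some $\rho\lesssim\eta\sqrt n$ of $\mathcal H(P)$.

By Hoeffding's inequality, with high probability more than half of the candidates do so. The selected ball then has radius at most $2\rho$ and contains such a candidate, so the output has error at most $3\rho$. This is the usual median selection [20]. ∎

*Remark 1.* The mean squared error of each $\hat\Phi_j$ can be of order $qn^2/N$, which far exceeds $\|\Phi\|_F^2$ when $N\ll nq$. Only the product of the two independent estimates is accurate. This is the source of the square root.

## V. Implementation of the Model-Free RL Algorithm

The gain $\tilde L$ may be wrong in a few directions, and one such direction can destroy stability. The remedy is to propagate a covariance under $\tilde L$, cut off whatever grows too large, and hand this overflow to $L^{(0)}$.

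Let $\|L\|\le\kappa^3$ and $0\le X\le\kappa^cI$. Take the sample second moment of responses to $z\sim N(0,\bar LX\bar L^\top)$. Subtract that of responses to $z=0$, and keep the positive part. Call the result $\hat{\mathcal F}_L(X)$. Taking the positive part at most doubles the spectral error. By Lemma 3, $\lesssim n/\eta^2$ transitions give, with high probability,

$$\|\hat{\mathcal F}_L(X)-\mathcal F_L(X)\|\le\eta.\tag{7}$$

> **Algorithm 3: Model-free RL**
>
> 1. Compute $\tilde L$ by Algorithm 1, using the estimates of Algorithm 2.
> 2. Set $X^{(0)}=0$ and $j_1=\lceil32\kappa\rceil$. For $0\le j<j_1$, set
> $$Z^{(j)}=I+\hat{\mathcal F}_{\tilde L}(X^{(j)}),\qquad X^{(j+1)}=[Z^{(j)}]_{4\kappa}.$$
> Let $\bar X$ and $\Upsilon$ be the averages of $X^{(j)}$ and $Z^{(j)}-X^{(j+1)}$ over these $j$.
> 3. Set $V^{(0)}=0$ and iterate $V^{(j+1)}=\Upsilon+\hat{\mathcal F}_{L^{(0)}}(V^{(j)})$ for $\lceil\kappa\log((1+\kappa\|\Upsilon\|)/\eta)\rceil$ steps. Call the result $V$.
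> 4. Output $\hat L=(\tilde L\bar X+L^{(0)}V)(\bar X+V)^{-1}$.
>
> Every estimate uses fresh transitions.

**Lemma 6.** *Suppose that the conclusion of Lemma 2 holds and that (7) holds at every call. Then $\hat L$ is well defined and admissible, and $J(\hat L)-J(L^*)\lesssim\eta^2n$. Moreover, all $X^{(j)}$ and $V^{(j)}$ have norm at most $\kappa^c$.*

*Proof.* *The overflow has small trace.* Let $\theta=1/(2\kappa)$. Since $X^{(j)}\le4\kappa I$, Young's inequality gives

$$\mathcal F_{\tilde L}(X^{(j)})\le(1+\theta)\mathcal F_{L^*}(X^{(j)})+\Delta,$$

where

$$\Delta=4\kappa(1+2\kappa)\,\mathcal F\big(\mathrm{diag}(0,(\tilde L-L^*)(\tilde L-L^*)^\top)\big),\qquad\mathrm{tr}\,\Delta\lesssim\eta^2n.$$

Define $\Delta_0=0$ and $\Delta_{j+1}=(1+\theta)\mathcal F_{L^*}(\Delta_j)+\Delta$. If $X^{(j)}\le4X^*+\Delta_j$, then

$$X^{(j+1)}\le Z^{(j)}\le(1+\eta)I+4(1+\theta)(X^*-I)+\Delta_{j+1}\le4X^*+\Delta_{j+1}.$$

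By induction this holds for every $j$. Thus $Z^{(j)}\le4\kappa I+\Delta_{j+1}$, and monotonicity of eigenvalues gives $\mathrm{tr}(Z^{(j)}-X^{(j+1)})\le\mathrm{tr}\,\Delta_{j+1}$.

From $\mathcal H_{L^*}(Y_{L^*})\le(1-1/\kappa)Y_{L^*}$ we get

$$\langle Y_{L^*},\Delta_{j+1}\rangle\le(1-\theta)\langle Y_{L^*},\Delta_j\rangle+\kappa\,\mathrm{tr}\,\Delta.$$

Hence $\mathrm{tr}\,\Upsilon\le2\kappa^2\mathrm{tr}\,\Delta\lesssim\eta^2n$. Also $0\le\Upsilon\le\kappa^cI$, because $\|Z^{(j)}\|\le\kappa^c$.

*The initial gain absorbs the overflow.* Write $\mathcal F_0=\mathcal F_{L^{(0)}}$ and $V_\infty=\sum_k\mathcal F_0^k(\Upsilon)$. By $\kappa$-stability,

$$\|V_\infty\|\le\kappa\|\Upsilon\|,\qquad\mathrm{tr}\,V_\infty\le\kappa\,\mathrm{tr}\,\Upsilon,\qquad\mathcal F_0^j(I)\le\kappa(1-1/\kappa)^jI.$$

With (7), this gives $\|V^{(j)}-V_\infty\|\le\kappa(1-1/\kappa)^j\|V_\infty\|+\kappa\eta$. So the iterates have norm at most $\kappa^c$, and $\|V-V_\infty\|\le2\kappa\eta$. It follows that

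$$\|V\|_F\lesssim\eta\sqrt n,\qquad\Upsilon+\mathcal F_0(V)\le V+4\kappa^2\eta I.\tag{8}$$

*The two parts merge into one gain.* Averaging Step 2 over $j$ gives

$$I+\mathcal F_{\tilde L}(\bar X)\le\bar X+\Upsilon+(1/8+\eta)I.$$

Put $X=\bar X+V$. Adding (8) and using (3), we obtain

$$\mathcal F(Z)+\tfrac12I\le X,\qquad Z=\begin{bmatrix}I\\\tilde L\end{bmatrix}\bar X\begin{bmatrix}I\\\tilde L\end{bmatrix}^\top+\begin{bmatrix}I\\L^{(0)}\end{bmatrix}V\begin{bmatrix}I\\L^{(0)}\end{bmatrix}^\top.$$

In particular $X\ge I/2$. The matrix $Z\ge0$ has blocks $Z_{xx}=X$ and $Z_{ux}=\hat LX$. Its Schur complement is positive semidefinite, so $\mathcal F_{\hat L}(X)\le\mathcal F(Z)\le X-I/2$. Therefore $\hat L$ is admissible and $X_{\hat L}\le2X\le\kappa^cI$.

Finally, $\hat L-\tilde L=(L^{(0)}-\tilde L)VX^{-1}$, so $\|\hat L-L^*\|_F\lesssim\eta\sqrt n$. Lemma 1 completes the proof. ∎

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$, let $\ell=\kappa\log(n/\delta)$, and suppose that $r\le\varepsilon n/\ell^{c_1}$. Then Algorithm 3 yields an $(\varepsilon,\delta)$-correct learner with at most*

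$$\ell^{c_1}\Big(\frac n\varepsilon+n\sqrt{\frac r\varepsilon}\Big)$$

*transitions. It measures no noise and does not know $W$.*

*Proof.* Consider first the algorithm with unrestricted queries. Until an estimate fails, each query is a centered Gaussian vector with covariance at most $\kappa^cI$, conditionally on the data preceding the current call. This bound does not involve $s$. By (F1), we can fix $s=\ell^c$ so that each such query satisfies $\|z/s\|^2\le p$, except with probability $\delta/(4n^3)$.

Next take $\eta^2=\varepsilon/\ell^{c_2}$. Choose $c_2$ so large that $\eta\le1/(16\kappa^2)$ and the excess cost in Lemma 6 is at most $\varepsilon n\le\varepsilon J(L^*)$. For $c_1\ge c_2$, the hypothesis on $r$ gives (3).

If no estimate fails, there are $\lesssim1$ calls, each using $\lesssim n/\eta^2+n\sqrt r/\eta$ transitions. For large $c_1$, the total is within the stated budget. The hypothesis on $r$ then implies that there are at most $n$ calls and at most $2n^3$ queries. By a union bound, with probability at least $1-\delta$ no estimate fails and no query violates the energy bound. Lemmas 2, 5 and 6 apply on this event.

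The learner stops and returns $L^{(0)}$ if it would exceed the budget or the energy bound, or if Step 4 is undefined. None of these occurs on the above event. ∎

*Remark 2.* The algorithm uses only polynomially many matrix products and symmetric eigendecompositions. By Lemma 1, $L^{(0)}$ is already accurate enough when $m\le\varepsilon n/(8\kappa^6)$. For fixed $\varepsilon$ and $\kappa$, the only nontrivial regime is therefore $m$ proportional to $n$, which is the regime of the next section.

## VI. Worst-Case Examples

Fix $\mu\in(0,1]$, let $\mu n\le m\le n$, and put $h=\lfloor m/2\rfloor$. In this section $n$ is large and $\varepsilon$ is small in terms of $\mu$. The constants in $O(\cdot)$ depend only on $\mu$.

Take $Q,R,W,X_0$ to be identity matrices and $L^{(0)}=0$. Let $x'$ and $x''$ be disjoint blocks of $h$ state coordinates, and let $u'$ be a block of $h$ inputs. Given $F_0,\dots,F_r\in\mathbb R^{h\times2h}$, let $M_iz$ equal $F_i(x',u')$ in the block $x''$ and zero elsewhere.

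Put $H=\sum_iF_i^\top F_i$. The SARE has a block diagonal solution that equals $I$ outside the block $x'$. Its gain has the single nonzero block

$$u'=L'x',\qquad L'=-\gamma(I+\gamma H_{uu})^{-1}H_{ux}.$$

Both $L=0$ and $L=L^*$ satisfy $\mathcal F_L^2=0$. Hence there is an absolute constant $\kappa_0$ such that Assumption 1 holds with $\kappa=\kappa_0$ whenever

$$\Big\|\sum_iF_i^\top F_i\Big\|\le36,\qquad\Big\|\sum_iF_iF_i^\top\Big\|\le36.\tag{9}$$

Let $\Theta\in\mathbb R^{h\times h}$ have independent $N(0,\sigma^2)$ entries, where $\sigma^2=\lambda\varepsilon/h$ and $\lambda=\lambda(\mu)$ is chosen in Lemma 7. Put

$$S_\Theta=\begin{bmatrix}I&0\\\Theta&I\end{bmatrix}.$$

Assume $\varepsilon\le1/(9\lambda)$. By (F4), $\|\Theta\|\le1$ except with probability $e^{-h/2}$, and $\mathrm E\|S_\Theta\|^4=O(1)$.

**Lemma 7.** *There is $\lambda(\mu)$ for which the following holds. Suppose that random matrices $F_i$ satisfy, with probability at least $0.95$, both (9) and*

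$$\|H_{uu}-I\|_F,\ \|H_{ux}-\Theta\|_F\le100\sqrt{\varepsilon h}.\tag{10}$$

*Then the output of any learner that is $(\varepsilon,1/3)$-correct for $\kappa=\kappa_0$ determines a matrix $\hat\Theta$ with*

$$\|\hat\Theta\|_F\le1,\qquad\mathrm E\langle\hat\Theta,\Theta\rangle\ge\sigma h/10.\tag{11}$$

*Proof.* Conditions (9) and (10) give $\|L'+\frac\gamma{1+\gamma}\Theta\|_F\le3700\sqrt{\varepsilon h}$. If the learner succeeds, Lemma 1 shows that the corresponding block $\hat L'$ of its output satisfies $\|\hat L'-L'\|_F\le\kappa_0\sqrt{\varepsilon n}$.

Put $\tilde\Theta=-(1+1/\gamma)\hat L'$. Since $\sigma h=\sqrt{\lambda\varepsilon h}$, a large $\lambda$ ensures $\|\tilde\Theta-\Theta\|_F\le\sigma h/100$ with probability at least $0.6$.

Let $\hat\Theta=\tilde\Theta/\|\tilde\Theta\|_F$, with $0/0=0$. On the event just described, $\langle\hat\Theta,\Theta\rangle\ge\|\Theta\|_F-\sigma h/50$. Otherwise it is at least $-\|\Theta\|_F$. Since $\mathrm E\big|\|\Theta\|_F-\sigma h\big|\le2\sigma$, the expectation is at least $0.18\sigma h-2\sigma\ge\sigma h/10$. ∎

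The main example hides $\Theta$ in the correlation between state noise and input noise. Let $\omega=[\mathsf V\;\,\mathsf U]$ be an $rh\times2h$ standard Gaussian matrix, independent of $\Theta$, split into two blocks of $h$ columns. Set

$$F_0=0,\qquad\begin{bmatrix}F_1\\\vdots\\F_r\end{bmatrix}=\frac{\omega S_\Theta}{\sqrt{rh}}=\frac{[\mathsf V+\mathsf U\Theta\;\;\,\mathsf U]}{\sqrt{rh}}.\tag{12}$$

Apply (F4) to $\omega$, and to its $r$ row blocks placed side by side. Given any $\Theta$ with $\|\Theta\|\le1$, this shows that (9) holds except with probability $2e^{-h/8}$.

From now on, $d_t\in\mathbb R^r$ denotes the multiplicative noise of query $t$. Let $\mathcal G_t$ be generated by $\Theta$, the learner's random seed, all of $d_1,\dots,d_T$, and the first $t$ responses. For $j\le h$, let $\omega_j\in\mathbb R^{r\times2h}$ collect the rows of $\omega$ that feed coordinate $j$ of $x''$. That coordinate of response $t$ is

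$$\langle\omega_j,\psi_t\rangle+w_{t,j},\qquad\psi_t=(rh)^{-1/2}\,d_t\,\big(S_\Theta(x_t',u_t')\big)^\top.$$

The other coordinates are independent noise.

The regressor $\psi_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the $\omega_j$ are therefore independent and Gaussian, with means $\hat\omega_{j,t}$ and common covariance $\Lambda_t=(I+\sum_{k\le t}\mathrm{vec}\,\psi_k\,\mathrm{vec}\,\psi_k^\top)^{-1}$. The Kalman recursion reads

$$\hat\omega_{j,t}=\hat\omega_{j,t-1}+\nu_{t,j}b_t,\qquad\Lambda_t=\Lambda_{t-1}-\mathrm{vec}\,b_t\,\mathrm{vec}\,b_t^\top.\tag{13}$$

Here $b_t\in\mathbb R^{r\times2h}$ is $\mathcal G_{t-1}$-measurable, and $\nu_t\sim N(0,I_h)$ is independent of $\mathcal G_{t-1}$. Since $0\le\Lambda_t\le\Lambda_{t-1}\le I$, we have $\|b_t\|_F\le1$.

**Lemma 8.** *If $r\le n$, every learner with $T$ transitions satisfies*

$$\mathrm E\big\|\mathrm E[\omega^\top\omega\mid\mathcal G_T]-rhI\big\|_F^2=O\big(h(T+T^2/r)\big).$$

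*Proof.* Put $\Psi_t=\sum_{k\le t}b_kb_k^\top\in\mathbb R^{r\times r}$. Taking a partial trace in $I-\Lambda_T\le\sum_t\mathrm{vec}\,\psi_t\,\mathrm{vec}\,\psi_t^\top$ gives

$$0\le\Psi_T\le\sum_t\psi_t\psi_t^\top\le\frac{p\|S_\Theta\|^2}{rh}\sum_td_td_t^\top.$$

The right side does not depend on the learner. As $\mathrm E\|\sum_td_td_t^\top\|_F^2=rT(T+r+1)$,

$$\mathrm E\|\Psi_T\|_F^2=O(T+T^2/r).\tag{14}$$

By (13), both

$$\mathcal A_t=\sum_j\hat\omega_{j,t}^\top\hat\omega_{j,t}-h\sum_{k\le t}b_k^\top b_k,\qquad\mathcal B_t=\sum_j\hat\omega_{j,t}\hat\omega_{j,t}^\top-h\Psi_t$$

are martingales starting at zero, and $\mathcal A_t=\mathrm E[\omega^\top\omega\mid\mathcal G_t]-rhI$. The increment of $\mathcal A_t$ is

$$\sum_j\nu_{t,j}\big(b_t^\top\hat\omega_{j,t-1}+\hat\omega_{j,t-1}^\top b_t\big)+(\|\nu_t\|^2-h)\,b_t^\top b_t.$$

Its conditional mean squared Frobenius norm is at most

$$4\sum_j\|\hat\omega_{j,t-1}^\top b_t\|_F^2+2h=4\langle b_tb_t^\top,\ \mathcal B_{t-1}+h\Psi_{t-1}\rangle+2h.$$

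Because $b_t$ is predictable, $\mathcal B_{t-1}$ may be replaced by $\mathcal B_T$ under the expectation. Summing over $t$ gives

$$\begin{aligned}\mathrm E\|\mathcal A_T\|_F^2&\le4\mathrm E\langle\Psi_T,\mathcal B_T\rangle+4h\,\mathrm E\|\Psi_T\|_F^2+2hT\\&\le\tfrac2h\,\mathrm E\|\mathcal B_T\|_F^2+6h\,\mathrm E\|\Psi_T\|_F^2+2hT.\end{aligned}\tag{15}$$

In the same way, the increment of $\mathcal B_t$ has conditional mean squared norm at most

$$4\sum_j\|\hat\omega_{j,t-1}b_t^\top\|_F^2+2h\le4\big\|\mathrm E[\omega\mid\mathcal G_{t-1}]\big\|^2+2h.$$

By Jensen's inequality and (F4), this has mean $O(rh)$. Hence $\mathrm E\|\mathcal B_T\|_F^2=O(rhT)$. Insert this and (14) into (15), and use $r=O(h)$. ∎

**Theorem 2.** *For each $\mu\in(0,1]$ there is $c_\mu>0$ with the following property. Let $n\ge1/c_\mu$, $\mu n\le m\le n$, $r\le n$, $\varepsilon\le c_\mu$ and $\kappa\ge\kappa_0$. Every $(\varepsilon,1/3)$-correct learner needs*

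$$T\ge c_\mu\Big(\frac n\varepsilon+n\sqrt{\frac r\varepsilon}\Big)$$

*transitions, even if it is told all multiplicative noise values in advance.*

*Proof.* First take $F_0=[\Theta\;\,I]$ and $F_i=0$ for $i\ge1$. Lemma 7 applies. Given the data, each row of $\Theta$ has covariance

$$\Big(\sigma^{-2}I+\sum_tx_t'x_t'^\top\Big)^{-1}\ge\sigma^2I-\sigma^4\sum_tx_t'x_t'^\top.$$

Hence $\mathrm E\|\mathrm E[\Theta\mid\text{data}]\|_F^2\le h\sigma^4pT$. By (11), $\sigma^2h^2/100\le h\sigma^4pT$, so $n/\varepsilon=O(T)$. This proves the theorem when $r\varepsilon\le1$.

Suppose that $r\varepsilon>1$, and use (12). We have

$$\mathrm E\|\omega^\top\omega/(rh)-I\|_F^2\le6h/r\le6\varepsilon h.$$

By Markov's inequality, the squared norm is at most $600\varepsilon h$ with probability at least $0.99$. If also $\|\Theta\|\le1$, then $\|H-S_\Theta^\top S_\Theta\|_F\le100\sqrt{\varepsilon h}$, which implies (10). So Lemma 7 applies.

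Given $\mathsf U$, the centered Gaussian matrices $\Theta-\sigma^2\mathsf U^\top\mathsf V$ and $\mathsf V+\mathsf U\Theta$ are uncorrelated, hence independent. The system depends only on $\mathsf U$ and $\mathsf V+\mathsf U\Theta$. Therefore

$$\frac{\sigma h}{10}\le\mathrm E\langle\hat\Theta,\Theta\rangle=\sigma^2\,\mathrm E\langle\hat\Theta,\mathsf U^\top\mathsf V\rangle\le\sigma^2\,\mathrm E\big\|\mathrm E[\mathsf U^\top\mathsf V\mid\mathcal G_T]\big\|_F.$$

The matrix $\mathsf U^\top\mathsf V$ is a block of $\omega^\top\omega-rhI$. Lemma 8 thus gives $h^2/\varepsilon=O(T+T^2/r)$. Since $r\le n$, this implies $n\sqrt{r/\varepsilon}=O(T)$. ∎

The same example shows that the model is much harder to learn than the controller. The matrices $C_i,D_i$ themselves are not identifiable. We therefore consider the identifiable quantity $\Sigma(z)=\sum_{i\ge1}M_izz^\top M_i^\top$, the covariance of the multiplicative term at $z$.

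**Theorem 3.** *Let $\mu n\le m\le n$ with $n$ large, and let $r\le n$. Fix any $\Theta$ with $\|\Theta\|\le1$, and draw the system from (12). Let $\hat\Sigma(\cdot)$ be any predictor built from $T$ adaptive transitions and their multiplicative noise values. For an independent $z\sim N(0,I_p)$,*

$$\mathrm E\|\hat\Sigma(z)-\Sigma(z)\|_F^2\ge\Big(1-O\Big(\frac T{nr}+\frac rn\Big)\Big)\,\mathrm E\|\Sigma(z)\|_F^2.$$

*Proof.* Put $v=S_\Theta(x',u')$ and $\beta=\mathrm E\|v\|^2\ge2h$. The nonzero entries of $\Sigma(z)$ are $(\omega_jv)^\top(\omega_kv)/(rh)$. Given $\mathcal G_T$ and $z$, the vectors $\omega_jv\in\mathbb R^r$ are independent and Gaussian, with a common covariance $\Lambda(v)$. By (13),

$$\mathrm{tr}\,\Lambda(v)=r\|v\|^2-\sum_t\|b_tv\|^2,$$

which has mean at least $r\beta-4T$.

For $j\ne k$, the conditional variance of $(\omega_jv)^\top(\omega_kv)$ is at least $\|\Lambda(v)\|_F^2\ge(\mathrm{tr}\,\Lambda(v))^2/r$. The prediction error is therefore at least $(h-1)(r\beta-4T)_+^2/(r^3h)$. On the other hand,

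$$\mathrm E\|\Sigma(z)\|_F^2=\frac{h+r+1}{rh}\,\mathrm E\|v\|^4\le\frac{h+r+1}{rh}(\beta^2+8\beta).$$

Dividing the two bounds proves the claim. ∎

*Remark 3.* Take $r=\lceil n^a\rceil$ with $0<a<1$, and fix $\varepsilon$ and $\delta$. On the systems (12), Algorithm 3 finds a near-optimal admissible gain from $\tilde O(n^{1+a/2})$ transitions. With that many transitions, no estimate of the noise covariance is asymptotically better than the estimate zero.

The last example shows that Theorem 1 needs some restriction on $r$.

**Proposition 1.** *Let $n,m,\varepsilon,\kappa$ be as in Theorem 2. Suppose that a linear map $v\mapsto G(v)$ from $\mathbb R^{2h}$ to $\mathbb R^{h\times r}$ satisfies $G(v)G(v)^\top=\|v\|^2I$. Then every $(\varepsilon,1/3)$-correct learner that does not measure the noise has $n^2/\varepsilon=O(T)$.*

*Proof.* Put $F_0=0$, and let $F_i(x',u')$ be the $i$th column of $h^{-1/2}G(S_\Theta(x',u'))$. Then $H=S_\Theta^\top S_\Theta$ and $\sum_iF_iF_i^\top=h^{-1}\|S_\Theta\|_F^2I$, so Lemma 7 applies.

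The block $x''$ of a response has law $N(0,\varsigma I_h)$, where

$$\varsigma=1+\big(\|x'\|^2+\|\Theta x'+u'\|^2\big)/h,\qquad\|\nabla_\Theta\varsigma\|_F\le\varsigma.$$

The score of the data with respect to $\Theta$ is a sum of $T$ martingale differences. Each has conditional mean squared norm $h\|\nabla_\Theta\varsigma\|_F^2/(2\varsigma^2)\le h/2$. Gaussian integration by parts in $\Theta$ gives $\mathrm E\langle\hat\Theta,\Theta\rangle\le\sigma^2\sqrt{hT/2}$. Now use (11). ∎

*Remark 4.* The map $G(v)=I_h\otimes v^\top$ has $r=2h^2$. At $\varepsilon=1/n$ it forces order $n^3$ transitions, whereas the expression in Theorem 1 is $\tilde O(n^{5/2})$. In general, such a map is a real sum-of-squares composition formula of size $r$. Extending Theorem 1 to superlinear $r$ would therefore give a superlinear lower bound in the real Hurwitz problem (see [21]).

## VII. Conclusions

For well-conditioned systems with $m$ proportional to $n$, small $\varepsilon$ and $r\le\varepsilon n/\mathrm{polylog}(n)$, the stochastic LQR problem takes $\tilde\Theta(n/\varepsilon+n\sqrt{r/\varepsilon})$ chosen transitions. Measuring the multiplicative noises saves at most logarithmic factors. At fixed accuracy, control is cheaper than identification by a factor $\sqrt r$, up to logarithms.

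The upper bound uses Gaussian noises and one-step rollouts from chosen states, which is stronger access than the rollouts of [1]. The dependence on $\kappa$ is polynomial and has not been optimized. The optimal rates for a single trajectory, and for accuracies below $r/n$, are not determined here.

## References

[1] J. Lai, J. Xiong, and Z. Shu, "Model-free optimal control of discrete-time systems with additive and multiplicative noises," arXiv preprint, Aug. 2020.

[2] M. Kearns and S. Singh, "Finite-sample convergence rates for Q-learning and indirect algorithms," *NIPS*, 1998.

[3] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," arXiv:1902.07826.

[4] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," arXiv:2001.09576.

[5] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," *COLT*, 2019.

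[6] S. J. Bradtke, B. E. Ydstie, and A. G. Barto, "Adaptive linear quadratic control using policy iteration," *American Control Conf.*, 1994.

[7] J. Guo, X. Jiang, and W. Zhang, "Model-free stochastic linear quadratic control for discrete-time systems with multiplicative and additive noises via semidefinite programming," arXiv:2512.20911.

[8] B. Gravell, P. Mohajerin Esfahani, and T. Summers, "Learning robust control for LQR systems with multiplicative noise via policy gradient," arXiv:1905.13547.

[9] K. Du, Q. Meng, and F. Zhang, "A Q-learning algorithm for discrete-time linear-quadratic control with random parameters of unknown distribution: Convergence and stabilization," arXiv:2011.04970.

[10] Y. Xing, B. Gravell, X. He, K. H. Johansson, and T. Summers, "Identification of linear systems with multiplicative noise from multiple trajectory data," arXiv:2106.16078.

[11] P. Coppens and P. Patrinos, "Provably stable learning control of linear dynamics with multiplicative noise," arXiv:2207.06062.

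[12] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[13] W. Kong, G. Valiant, and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," *AISTATS*, 2020.

[14] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[15] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

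[20] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[21] P. Hrubeš, A. Wigderson, and A. Yehudayoff, "Non-commutative circuits and the sum-of-squares problem," *J. Amer. Math. Soc.*, vol. 24, 2011.
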